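# Global Margin Maximization with Steepest Descent in Wide Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Without momentum, optimizers such as Muon and sign descent are steepest descent methods in non-Euclidean norms. On homogeneous networks they are known to approach KKT points of a margin maximization problem. Whether a wide network reaches the global maximum has remained open. Even for gradient flow, the theorem of Chizat and Bach assumes that the dual variables and the neuron distribution converge. We answer this question, for almost every dataset, for two-layer squared-ReLU networks with fixed outer signs. Our positive result covers a class of flows whose preconditioner is shared by all neurons, including gradient flow and Muon with arbitrarily small damping. Once the infinite-width flow has fitted the data, its normalized margin converges to the global maximum, with no convergence assumption. Fitting is guaranteed if the data are linearly separable or the initialization scale exceeds a data-dependent constant. A network of finite width $m$ reaches exactly the same limit with probability at least $1-Ce^{-cm}$. In contrast, global optimality fails for every entrywise $\ell_p$ norm with $p>2$. On an open set of datasets in $\mathbb R^d$, sign descent misses its optimal margin by a factor $e^{\Omega(d)}$ at all large widths.

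## 1 Introduction

An overparameterized classifier can fit its training data in many ways, and the optimizer decides which one is returned. For linear models with exponentially tailed losses, gradient descent maximizes the Euclidean margin [20], and steepest descent maximizes the margin in its own norm [11]. This covers idealized forms of widely used optimizers. With their moving averages removed, Adam is steepest descent in the entrywise $\ell_\infty$ norm, and Muon is steepest descent in the spectral norm [2, 15]. Their implicit biases on linear models are determined in [9, 24].

For neural networks, margin maximization is non-convex. Lyu and Li [16] showed that the limit directions of gradient flow on a homogeneous network are KKT points, and Ji and Telgarsky [14] proved that the direction converges. The KKT characterization has since been extended to steepest descent [21] and to Adam and Muon [10]. A KKT point, however, can have a much smaller margin than the optimum.

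Large width is expected to close this gap. Building on [6], Chizat and Bach [7] proved that infinite-width gradient flow on a smooth 2-homogeneous network finds the global maximum, provided that its dual variables and its normalized neuron distribution both converge. They left these hypotheses open. Other global guarantees require a covering condition on the trajectory [14], a limit for the velocity potential [23], or the injection of fresh neurons [22]. Recent work extends the Euclidean theory to non-homogeneous models [17] and describes the mean-field limit of Muon as a spectral Wasserstein flow [18]. We know of no result that removes the hypotheses of [7], or that decides whether Muon and sign descent maximize the margin globally.

In this work, we study two-layer squared-ReLU networks, the smooth example treated in [7, 14]. We show that for almost every dataset, the KKT points of all widths together have only finitely many multipliers and preconditioners. This forces both quantities to converge during training. If the limiting margin were suboptimal, a positive fraction of the neurons would then outgrow the whole network, which is impossible. We thus obtain global optimality without convergence assumptions for gradient flow, damped Muon and related methods. Finiteness also separates the optimal margin from all other KKT values, so the optimum is reached exactly at finite width. The corresponding statement in [7] holds only as the width tends to infinity. Finally, we show that sign descent can lose an exponential factor on data where the methods above are optimal.

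## 2 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\Delta$ for the probability simplex in $\mathbb R^n$. For square-integrable random vectors, $\langle G,\Theta\rangle=\mathbb E[G\cdot\Theta]$, with norm $\|\cdot\|_{L^2}$. The data are $X=(x_1,\dots,x_n)\in\mathbb R^{dn}$, with labels $y_i\in\{\pm1\}$. We set $b=2\max_i|x_i|^2$.

### 2.1 Two-layer Networks and Margins

A *network* is a pair $(a,\Theta)$ of random variables on some probability space, where $a$ is uniform on $\{\pm1\}$ and $\Theta\in\mathbb R^d$ is square-integrable. It computes $x\mapsto\mathbb E[a(\Theta\cdot x)_+^2]$. Only $\Theta$ is trained.

For a network of even width $m$, the probability space is $\{1,\dots,m\}$ with the uniform measure, and $\Theta$ is a random row of the weight matrix $W\in\mathbb R^{m\times d}$. For the *infinite-width network*, $\Theta$ is initially independent of $a$ and has a law $\mu_0$.

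Define
$$
\phi_i(a,\theta)=y_ia(\theta\cdot x_i)_+^2,\qquad f_i(\Theta)=\mathbb E\,\phi_i(a,\Theta),\qquad U_\lambda=\sum_i\lambda_i\phi_i\quad(\lambda\in\Delta).
$$
Each $U_\lambda$ is positively 2-homogeneous in $\theta$ and has a $b$-Lipschitz gradient. The training loss is $L=\sum_ie^{-f_i}$. We put $F=-\log L$, whose $L^2$ gradient is
$$
G(\Theta)=\nabla U_{\lambda(\Theta)}(a,\Theta),\qquad \lambda_i(\Theta)=e^{F(\Theta)-f_i(\Theta)}.
$$
Given a norm on networks, the normalized margin and its optimal value are
$$
\gamma(\Theta)=\frac{\min_if_i(\Theta)}{\|\Theta\|^2},\qquad \gamma^*=\sup_{\Theta\ne0}\gamma(\Theta).
$$
The supremum is over all networks, of finite or infinite width.

### 2.2 Steepest Descent in a General Norm

Let $g=\frac12\|\cdot\|^2$, and let $g^*=\frac12\|\cdot\|_*^2$ be its convex conjugate. Up to a change of time, the steepest descent flow of $L$ is
$$
\dot\Theta_t=\arg\max_V\{\langle G_t,V\rangle-g(V)\}=\nabla g^*(G_t),\qquad G_t=G(\Theta_t).\tag{1}
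$$
The same conjugate formula gives the velocity of a Wasserstein gradient flow with a convex transport cost [1, 5]. We use its $\ell_p$ instance in Section 5.

## 3 Methods with a Shared Preconditioner

### 3.1 Steepest Descent with a Gram Norm

**Definition 3.1 (Gram norm).** Let $\mathcal Q$ be a nonempty compact convex set of symmetric $d\times d$ matrices such that $\alpha I\preceq Q\preceq\beta I$ for all $Q\in\mathcal Q$, with $\alpha>0$. The associated Gram norm is given by
$$
\|\Theta\|^2=\max_{Q\in\mathcal Q}\mathbb E[\Theta^\top Q\Theta].
$$

Such norms appear as variational Gram functions in [13] and underlie the transport distances of [18]. The next theorem shows that they select a preconditioner by the rule familiar from adaptive regularization [12].

**Theorem 1.** *Fix a Gram norm. Let $G\in L^2$ and $S=\mathbb E[GG^\top]$, and let $Q$ minimize $\operatorname{tr}(Q^{-1}S)$ over $\mathcal Q$. Then $V=\nabla g^*(G)$ equals $Q^{-1}G$, and*
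$$
\|V\|^2=\langle G,V\rangle=\|G\|_*^2=\operatorname{tr}(Q^{-1}S).\tag{2}
$$
*The flow (1) has a unique global solution from every initial network.*

The proof is in Appendix A. Write $\lambda_t,S_t,Q_t$ for the above quantities along the flow. Every neuron then obeys the same equation
$$
\dot\theta=Q_t^{-1}\nabla U_{\lambda_t}(a,\theta).\tag{3}
$$

### 3.2 Growth of Rare Neurons

The right side of (3) is 1-homogeneous in $\theta$. A small group of useful neurons can therefore grow exponentially and eventually dominate the network. Sign descent does not allow this.

**Example 1.** Let $d=n=1$ and $x_1=y_1=1$. In a finite network, suppose that a fraction $\chi>0$ of the neurons with $a=1$ start at $\theta>0$. All other neurons remain bounded under both dynamics considered here.

Under gradient flow, the selected neurons grow as $e^{2t}$. The Euclidean margin tends to its optimum $1$, however small $\chi$ is. Under sign descent, they grow at unit speed. The $\ell_\infty$ margin tends to $\chi/2$, while its optimum is $1/2$.

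### 3.3 Algorithms

The following choices of $\mathcal Q$ are our main cases. The damping $\kappa>0$ can be arbitrarily small.

1. **Gradient flow:** $\mathcal Q=\{I\}$.
2. **Damped Muon:** $\mathcal Q=\{\kappa I+B:B\succeq0,\ \operatorname{tr}B\le1\}$. Here $m\|\Theta\|^2=\|W\|_{\rm op}^2+\kappa\|W\|_F^2$.
3. **Damped Schatten-$p$ descent**, for rational $p>2$: $\mathcal Q=\{\kappa I+B:B\succeq0,\ \operatorname{tr}B^{p/(p-2)}\le1\}$. Here $m\|\Theta\|^2=\|W\|_{S_p}^2+\kappa\|W\|_F^2$.
4. **Damped column normalization:** as in case 2, with $B$ restricted to be diagonal.

For damped Muon, let $s_1^2,\dots,s_d^2$ be the eigenvalues of $S\ne0$. The update keeps the singular vectors of the gradient and changes its singular values by
$$
s_k\longmapsto\min\{s_k/\kappa,\ \tau\},\qquad\text{where }\ \sum_k\max\{\kappa,\ s_k/\tau\}=1+\kappa d.\tag{4}
$$
Thus it equalizes all singular values except the very small ones. If $\min_ks_k\ge\kappa\sum_ks_k$, it is exactly the orthogonalized gradient $\tau S^{-1/2}G$, with $\tau=\operatorname{tr}(S^{1/2})/(1+\kappa d)$.

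## 4 Margin Analysis without Convergence Assumptions

We make one assumption on the norm and two on the infinite-width flow.

**Assumption 1.** The set $\mathcal Q$ is semialgebraic. For every nonzero $S\succeq0$, the minimizer $Q(S)$ of $\operatorname{tr}(Q^{-1}S)$ over $\mathcal Q$ is unique.

**Assumption 2.** The law $\mu_0$ has a finite second moment and gives positive mass to every nonempty open cone.

**Assumption 3.** The infinite-width flow satisfies $L(\Theta_{t_0})<1$ at some time $t_0$.

All four methods in Section 3.3 satisfy Assumption 1 (Appendix A.2), and Gaussian initialization satisfies Assumption 2. Assumption 3 is the usual fitting condition in the KKT theory [14, 16, 21]. The following proposition establishes it in two settings.

**Proposition 2.** *Under Assumptions 1 and 2, Assumption 3 holds in each of the following cases.*

*(i) There is $w$ with $y_i\,w\cdot x_i>0$ for all $i$.*

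*(ii) $\gamma^*>0$ and $\mu_0=\mathcal N(0,\sigma^2I)$ with $\sigma>\sigma_0$, where $\sigma_0<\infty$ depends only on the data and $\mathcal Q$.*

*Moreover, $\gamma^*>0$ for all labels if the inputs are nonzero and pairwise non-parallel.*

Case (i) includes linearly independent inputs with arbitrary labels. For $d\ge2$, case (ii) applies to almost every $X$ with arbitrary labels. We can now state the main results.

**Theorem 3 (Infinite width).** *Fix $n$, $d$, the labels, and a Gram norm satisfying Assumption 1. There is a set $\mathcal E\subset\mathbb R^{dn}$, contained in the zero set of a nonzero polynomial, with the following property. For every $X\notin\mathcal E$, the infinite-width flow satisfies*
$$
\lim_{t\to\infty}\gamma(\Theta_t)=\gamma^*
$$
*whenever Assumptions 2 and 3 hold. In addition, $\lambda_t$ and $Q_t$ converge.*

**Theorem 4 (Finite width).** *Under the hypotheses of Theorem 3, there is $\delta>0$ with the following property. Suppose that, for each sign $a$, the initial weight distribution of a network is within $2$-Wasserstein distance $\delta$ of $\mu_0$. Then its margin under (1) converges to $\gamma^*$.*

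*In particular, let $\mu_0=\mathcal N(0,\sigma^2I)$, and draw the rows of a width-$m$ network independently from $\mu_0$. Then*
$$
\mathbb P\Big(\lim_{t\to\infty}\gamma(\Theta_t)=\gamma^*\Big)\ge1-Ce^{-cm},
$$
*where $C,c>0$ depend only on the data, $\mathcal Q$ and $\sigma$.*

Both theorems rest on a finiteness property of KKT points. We call $(\Theta,\lambda)$, with $\lambda\in\Delta$, a *KKT pair* if
$$
\|\Theta\|=1,\qquad \gamma:=\min_if_i(\Theta)=\lambda\cdot f(\Theta)>0,\qquad \|\nabla U_\lambda(a,\Theta)\|_*=2\gamma.\tag{5}
$$
Its *signature* is $(\gamma,\lambda,S)$, where $S=\mathbb E[\nabla U_\lambda\nabla U_\lambda^\top]$.

**Proposition 5.** *Under Assumption 1, there is a semialgebraic set $\mathcal E\subset\mathbb R^{dn}$ of dimension less than $dn$ with the following property. For $X\notin\mathcal E$, the KKT pairs of all networks have only finitely many signatures.*

The proofs are in Appendices B and C. The exceptional set depends on neither the width nor the initialization. Together with Proposition 2, the theorems give guarantees whose hypotheses concern only the norm, the data and the initial law.

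For Muon, they also control the margin in the undamped spectral norm. Let $\gamma_{\rm op}$ and $\gamma^*_{\rm op}$ refer to the norm $\|\mathbb E[\Theta\Theta^\top]\|_{\rm op}^{1/2}$.

**Corollary 6.** *(i) In Theorems 3 and 4, damped Muon satisfies $\liminf_t\gamma_{\rm op}(\Theta_t)\ge\gamma_{\rm op}^*/(1+\kappa d)$.*

*(ii) The following holds for almost every $X$. Suppose that an infinite-width solution of the undamped flow $\dot\Theta_t=\operatorname{tr}(S_t^{1/2})S_t^{-1/2}G_t$ satisfies Assumptions 2 and 3, and that $S_t$ has bounded condition number. Then $\gamma_{\rm op}(\Theta_t)\to\gamma^*_{\rm op}$.*

## 5 Extensions: Entrywise Norms and Sign Descent

The KKT theory applies to every norm, so one may ask whether Theorem 4 does too. We show that it does not.

For $2<p\le\infty$, let $\gamma_p$ and $\gamma_p^*$ refer to the norm $\|\Theta\|_p=(\mathbb E|\Theta|_p^p)^{1/p}$, with the essential supremum of $|\Theta|_\infty$ when $p=\infty$. By the law of large numbers, the best margin at width $m$ tends to $\gamma_p^*$ as $m\to\infty$. With $1/p+1/q=1$, steepest descent is
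$$
\Theta_{k+1}=\Theta_k+\eta_k\operatorname{sign}(G_k)\,|G_k|^{q-1}.\tag{6}
$$
All operations in (6) are entrywise, $\operatorname{sign}(0)=0$, and the step sizes $\eta_k>0$ absorb any normalization. The case $p=\infty$ is sign descent. Both results below allow arbitrarily small steps.

**Proposition 7.** *Let $2<p\le\infty$ and $\gamma_p^*>0$. Suppose that at least $\chi m/2$ neurons of each sign initially satisfy $\theta\cdot x_i\le0$ for all $i$, where $\chi<1$ and $\chi m/2$ is an integer. Then every nonzero iterate of (6) satisfies*
$$
\gamma_p(\Theta_k)\le(1-\chi)^{1-2/p}\,\gamma_p^*.
$$

If the inputs lie in an open half-space bounded by a hyperplane through the origin, Gaussian initialization of any scale gives a fraction $\chi$ bounded away from zero as $m\to\infty$. Sign descent can lose much more than this constant factor, because training itself can deactivate almost all useful neurons on one example.

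**Theorem 8.** *Let $d\ge100$ and $n=d+1$. There are labels and a nonempty open set of linearly separable inputs with the following property. Draw the initial rows independently from $\mathcal N(0,I/d)$. With probability tending to one as $m\to\infty$, sign descent satisfies*
$$
\limsup_{k\to\infty}\gamma_\infty(\Theta_k)\le64\,e^{-d/5000}\,\gamma_\infty^*
$$
*for every step sequence with $\sum_k\eta_k=\infty$.*

The proofs are in Appendix D. By Proposition 2(i) and Theorem 4, gradient flow and damped Muon attain their optimal margins on almost all of these datasets, from the same initialization.

## 6 Conclusion

For almost every dataset, steepest descent in the Gram norms of Assumption 1 drives a wide two-layer squared-ReLU network to the globally optimal margin, provided that the infinite-width flow fits the data. No convergence hypothesis is needed, and the limit is exact at finite width. Entrywise $\ell_p$ methods with $p>2$ lack this property, and sign descent can be exponentially suboptimal.

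## References

[1] M. Agueh. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Advances in Differential Equations*, 2005.

[2] J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

[5] Z. Cheng, S. Zhang, L. Yu, and C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. *NeurIPS*, 2023.

[6] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[7] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

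[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016.

[9] C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

[10] E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. Preprint, 2026.

[11] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[12] V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. Preprint, 2017.

[13] A. Jalali, M. Fazel, and L. Xiao. Variational Gram functions: Convex analysis and optimization. *SIAM Journal on Optimization*, 2017.

[14] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

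[15] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online report, 2024.

[16] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[17] R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

[18] G. Peyré. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891, 2026.

[19] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[20] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[21] N. Tsilivis, G. Vardi, and J. Kempe. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *ICLR*, 2025.

[22] C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

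[23] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. Preprint, 2020.

[24] C. Zhang, D. Zou, and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

## A Steepest Descent with a Gram Norm

### A.1 Derivation of the Flow

We will use the bounds
$$
\alpha\|\Theta\|_{L^2}^2\le\|\Theta\|^2\le\beta\|\Theta\|_{L^2}^2,\qquad \beta^{-1}\|G\|_{L^2}^2\le\|G\|_*^2\le\alpha^{-1}\|G\|_{L^2}^2 .
$$

*Proof of Theorem 1.* The function $Q\mapsto\operatorname{tr}(Q^{-1}S)$ is convex. Hence $Q$ is a minimizer if and only if
$$
\operatorname{tr}(Q'Q^{-1}SQ^{-1})\le\operatorname{tr}(Q^{-1}S)\qquad\text{for all }Q'\in\mathcal Q.\tag{7}
$$
For $V=Q^{-1}G$, this says that $Q$ attains the maximum defining $\|V\|^2$. Thus $\|V\|^2=\langle G,V\rangle=\operatorname{tr}(Q^{-1}S)$. For every $\Theta$, Cauchy–Schwarz gives
$$
\langle G,\Theta\rangle^2\le\operatorname{tr}(Q^{-1}S)\,\mathbb E[\Theta^\top Q\Theta]\le\operatorname{tr}(Q^{-1}S)\,\|\Theta\|^2,
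$$
with equality at $\Theta=V$. This proves (2) and shows that $V$ maximizes $\langle G,\cdot\rangle-g$.

The function $g$ is a maximum of $\alpha$-strongly convex functions on $L^2$, so it is $\alpha$-strongly convex. The maximizer is therefore unique, $g^*$ is differentiable, and $\nabla g^*$ is $\alpha^{-1}$-Lipschitz.

The map $\Theta\mapsto G(\Theta)$ is Lipschitz on bounded sets and satisfies $\|G(\Theta)\|_{L^2}\le b\|\Theta\|_{L^2}$. The Picard–Lindelöf theorem gives a unique global solution, with $\|\Theta_t\|_{L^2}\le e^{bt/\alpha}\|\Theta_0\|_{L^2}$. None of these constants depends on the probability space. ∎

**Lemma A.1.** *Under Assumption 1, $\Theta_t=T_t^a(\Theta_0)$, where $T_t^{+1}$ and $T_t^{-1}$ are positively 1-homogeneous homeomorphisms of $\mathbb R^d$.*

*Proof.* By compactness of $\mathcal Q$ and uniqueness of the minimizer, $Q(S)$ is continuous at every nonzero $S\succeq0$. If $G_t$ vanishes at some time, uniqueness makes the trajectory constant, and we take the identity maps. Otherwise $Q_t$ is continuous. The vector field in (3) is then continuous in $t$, globally Lipschitz in $\theta$, and positively 1-homogeneous. Its flow maps have the stated properties. ∎

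### A.2 Verification of the Examples

All four sets in Section 3.3 are semialgebraic, and uniqueness is trivial for gradient flow. For the other three, let $\kappa I+B_1$ and $\kappa I+B_2$ be minimizers for $S\ne0$, and take $G$ with second moment $S$. By Theorem 1, both minimizers give the same $V\ne0$. With $\Sigma=\mathbb E[VV^\top]$, it follows that $(B_1-B_2)\Sigma=0$. By (7), each $B_j$ maximizes $\operatorname{tr}(B\Sigma)$ over the admissible $B$.

- For Muon, each $B_j$ is supported on the top eigenspace of $\Sigma$. The two matrices agree on that space, so they are equal.
- For Schatten-$p$ descent, the equality case of Hölder's inequality makes each $B_j$ the same multiple of $\Sigma^{p/2-1}$.
- For column normalization, the $k$-th diagonal entries agree if $\Sigma_{kk}>0$, and both vanish if $\Sigma_{kk}=0$.

To verify (4), let $Q$ have the eigenvectors of $S$ and the eigenvalues $\max\{\kappa,s_k/\tau\}$. Then $Q^{-1}SQ^{-1}$ has eigenvalues $\min\{s_k/\kappa,\tau\}^2$. The matrix $Q-\kappa I\succeq0$ has trace one and is supported on the top eigenspace of $Q^{-1}SQ^{-1}$. Hence (7) holds.

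## B Finiteness of KKT Signatures

The proof is a dimension count of the kind used for generic semialgebraic programs in [8]. We first reduce all widths to a single one. We then show that the sensitivity of the margin to the inputs determines the whole signature.

Let
$$
Z(a,\theta)=\big(\theta\theta^\top,\ (\phi_i)_i,\ (\nabla\phi_i\nabla\phi_j^\top)_{i,j}\big)\in\mathbb R^D,
$$
and call $\mathbb E Z(a,\Theta)$ the *moment vector* of the network. The quantities $\|\Theta\|$, $f(\Theta)$, $\mathbb E[\nabla U_\lambda\nabla U_\lambda^\top]$ and $\|\nabla U_\lambda\|_*$ are continuous functions of the moment vector and $\lambda$.

**Lemma B.1.** *The set of moment vectors is closed. Each one is realized by a network of width $m_0=2(D+1)$.*

*Proof.* Let $\mathcal C$ be the convex hull of $\{Z(a,\theta):a=\pm1,\ |\theta|=1\}$. It is compact, and it excludes zero because the first block has trace one. The cone generated by $\mathcal C$ is therefore closed. By 2-homogeneity of $Z$, every moment vector lies in this cone.

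Conversely, Carathéodory's theorem writes any point of the cone as $\sum_{j=1}^{D+1}c_jZ(a_j,\theta_j)$ with $c_j\ge0$. Use the neurons $(a_j,\sqrt{m_0c_j}\,\theta_j)$, and add zero neurons until there are $D+1$ of each sign. ∎

**Lemma B.2.** *Under Assumption 1, the map $S\mapsto S\,Q(S)^{-1}$ is injective on nonzero positive semidefinite matrices.*

*Proof.* Write $Q_j=Q(S_j)$ and $P_j=Q_j^{-1}$. Suppose that $S_1P_1=S_2P_2$, and call the common trace $v$. Condition (7) for $S_1$ gives $\operatorname{tr}(Q_2P_1S_1P_1)\le v$. Since $S_1=S_2P_2Q_1$, condition (7) for $S_2$ gives
$$
\operatorname{tr}(P_2S_1)=\operatorname{tr}(Q_1P_2S_2P_2)\le v.
$$
Therefore
$$
\big\|Q_2^{1/2}(P_1-P_2)S_1^{1/2}\big\|_F^2=\operatorname{tr}(P_1Q_2P_1S_1)-2v+\operatorname{tr}(P_2S_1)\le0.
$$
It follows that $S_1P_2=S_1P_1=S_2P_2$, and so $S_1=S_2$. ∎

We use three standard facts about semialgebraic sets [3].

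- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(S2)** The domain of a semialgebraic map splits into finitely many semialgebraic $C^2$ manifolds, on each of which the map is $C^2$ and has constant rank. The image of each piece has dimension equal to that rank.
- **(S3)** If $A\subset\mathbb R^k\times\mathbb R^l$ is semialgebraic and $\dim A\le k$, then the points of $\mathbb R^k$ with an infinite fiber in $A$ form a semialgebraic set of dimension less than $k$. Such a set lies in the zero set of a nonzero polynomial.

*Proof of Proposition 5.* By Lemma B.1, it suffices to consider width $m_0$. Let $\mathcal K$ be the set of triples $(X,\Theta,\lambda)$ of this width that satisfy (5). It is semialgebraic by (S1). On $\mathcal K$, write $G=\nabla U_\lambda(a,\Theta)$ and define
$$
\xi_i=\lambda_i\nabla_{x_i}f_i=2\lambda_iy_i\,\mathbb E[a(\Theta\cdot x_i)_+\Theta],\qquad \Phi(X,\Theta,\lambda)=(X,\xi)\in\mathbb R^{dn}\times\mathbb R^{dn}.
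$$

*Step 1: $(X,\xi)$ determines the signature.* By (5), $f_i=\gamma$ whenever $\lambda_i>0$. Hence $\xi_i\cdot x_i=2\lambda_if_i=2\gamma\lambda_i$. This determines $\gamma=\frac12\sum_i\xi_i\cdot x_i$, and then $\lambda$.

Euler's identity gives $\langle G,\Theta\rangle=2\gamma=\|G\|_*$. Thus $2\gamma\Theta$ maximizes $\langle G,\cdot\rangle-g$, and Theorem 1 gives $2\gamma\Theta=Q(S)^{-1}G$. Consequently,
$$
S\,Q(S)^{-1}=2\gamma\,\mathbb E[G\Theta^\top]=2\gamma\sum_ix_i\xi_i^\top .
$$
Since $S\ne0$, Lemma B.2 shows that this determines $S$.

*Step 2: $\dim\Phi(\mathcal K)\le dn$.* Apply (S2) to $\Phi$, and fix one piece. The function $\gamma$ is $C^2$ there, since it is a polynomial in $(X,\xi)$. Take a $C^1$ curve in the piece, with parameter $s$, and differentiate at $s=0$. Each $f_i$ is $C^1$ jointly in $(X,\Theta)$.

If $\lambda_i(0)>0$, the nonnegative function $f_i-\gamma$ vanishes at $s=0$, so $f_i'=\gamma'$ there. Hence
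$$
\gamma'=\sum_i\lambda_if_i'=\xi\cdot X'+\langle G,\Theta'\rangle .
$$
Since $\|\Theta(s)\|=1$, the function $s\mapsto\langle G(0),\Theta(s)\rangle$ is at most $\|G(0)\|_*$, with equality at $s=0$. Thus $\langle G,\Theta'\rangle=0$.

We have shown that $d\gamma=\xi\cdot dX$ on the piece. Taking the exterior derivative shows that $\Phi$ pulls the standard symplectic form $\sum_l d\xi_l\wedge dX_l$ back to zero. The image of $d\Phi$ is therefore an isotropic subspace of $\mathbb R^{2dn}$, so it has dimension at most $dn$. The claim follows from (S2).

By (S3), for $X$ outside a semialgebraic set $\mathcal E$ of dimension less than $dn$, only finitely many $\xi$ occur. Step 1 completes the proof. ∎

## C Proofs for Section 4

Assumption 1 is in force throughout this appendix. For fixed $\lambda$, the function $U_\lambda$ is piecewise quadratic. With $J=\{i:\theta\cdot x_i>0\}$,
$$
U_\lambda(a,\theta)=a\,\theta^\top M_J\theta,\qquad\nabla U_\lambda(a,\theta)=2aM_J\theta,\qquad M_J=\sum_{i\in J}\lambda_iy_ix_ix_i^\top.\tag{8}
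$$

### C.1 Main Lemmas

**Lemma C.1.** *Let $\lambda\in\Delta$, $Q\in\mathcal Q$ and $0\le\rho<\gamma^*$. Then $U_\lambda(a,\theta)>\rho\,\theta^\top Q\theta$ for some $(a,\theta)$.*

*Proof.* Otherwise every network satisfies $\min_if_i\le\mathbb EU_\lambda\le\rho\,\mathbb E[\Theta^\top Q\Theta]\le\rho\|\Theta\|^2$. This would give $\gamma^*\le\rho$. ∎

The next lemma is a form of the escape argument of [6, 7].

**Lemma C.2.** *Consider the infinite-width flow under Assumption 2. Let $H(a,\theta)$ be $C^1$ and positively 2-homogeneous in $\theta$, and positive somewhere. Suppose that for some $c>0$ and all $t\ge t_1$, solutions of (3) satisfy $\dot H\ge cH$ wherever $H>0$. Then*
$$
\liminf_{t\to\infty}t^{-1}\log\|\Theta_t\|^2\ge c .
$$

*Proof.* For at least one sign $a$, the set $\{H(a,\cdot)>0\}$ is a nonempty open cone. By Lemma A.1, so is its preimage under $T_{t_1}^a$. Assumption 2 gives $\mathbb EH_+(a,\Theta_{t_1})>0$.

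A neuron with $H>0$ at time $t_1$ keeps $H>0$, so
$$
\mathbb EH_+(a,\Theta_t)\ge e^{c(t-t_1)}\,\mathbb EH_+(a,\Theta_{t_1}).
$$
By homogeneity, the left side is at most a constant times $\|\Theta_t\|^2$. ∎

The monotonicity in part (i) below follows the argument of [16, 21].

**Lemma C.3.** *Consider a solution of (1), of any width, with $F(\Theta_{t_0})>0$. Put $R_t=\|\Theta_t\|$ and $\tilde\gamma_t=F(\Theta_t)/R_t^2$.*

*(i) For $t\ge t_0$, $\tilde\gamma_t$ is nondecreasing. Both $\tilde\gamma_t$ and $\gamma(\Theta_t)$ converge to some $\bar\gamma\in(0,\gamma^*]$.*

*(ii) $t^{-1}\log R_t^2\to4\bar\gamma$.*

*(iii) Every limit point of the bounded curve $(\gamma(\Theta_t),\lambda_t,S_t/R_t^2)$ is the signature of a KKT pair.*

*Proof.* We have
$$
F=\min_{\lambda\in\Delta}\Big\{\lambda\cdot f+\sum_i\lambda_i\log\lambda_i\Big\},\tag{9}
$$
with the minimum attained at $\lambda(\Theta)$. Together with the definition of $F$, this gives
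$$
F\le\min_if_i\le\lambda_t\cdot f\le F+\log n.\tag{10}
$$
By (2), $\dot F=\|G_t\|_*^2$ and $|\dot R_t|\le\|G_t\|_*$ almost everywhere. In particular, $F$ stays positive, and hence so does $R_t$.

Put $r_t=\|G_t\|_*/R_t$. Euler's identity gives $R_t\|G_t\|_*\ge\langle G_t,\Theta_t\rangle=2\lambda_t\cdot f\ge2F$. Thus $2\tilde\gamma_t\le r_t\le b/\alpha$, and almost everywhere
$$
\dot{\tilde\gamma}_t\ge r_t(r_t-2\tilde\gamma_t)\ge0 .
$$
Therefore $\tilde\gamma_t$ increases to some $\bar\gamma\in(0,\gamma^*]$. Since $r_t\ge2\tilde\gamma_{t_0}$, the gap $\zeta_t=r_t-2\tilde\gamma_t\ge0$ is integrable on $[t_0,\infty)$.

We next show that $\zeta_t\to0$. By (9), $F-\frac b2\|\cdot\|_{L^2}^2$ is a minimum of concave functions, so
$$
\langle G(\Theta)-G(\Theta'),\Theta-\Theta'\rangle\le b\|\Theta-\Theta'\|_{L^2}^2 .
$$
The curve $G_t$ is locally Lipschitz in a Hilbert space, so it is differentiable almost everywhere. At such times,
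$$
\frac{d}{dt}\,\frac12\|G_t\|_*^2=\langle\dot\Theta_t,\dot G_t\rangle\le b\|\dot\Theta_t\|_{L^2}^2\le\frac b\alpha\|G_t\|_*^2 .
$$
Also $\dot R_t/R_t\ge-b/\alpha$. Hence $\dot\zeta_t\le\dot r_t\le K:=2b^2/\alpha^2$, and for large $t$,
$$
\frac{\zeta_t^2}{2K}\le\int_{t-\zeta_t/K}^t\zeta_s\,ds .
$$
The right side tends to zero because $\zeta$ is bounded and integrable. Thus $r_t\to2\bar\gamma$.

Now $\frac d{dt}\log F=r_t^2/\tilde\gamma_t\to4\bar\gamma$, which proves (ii) since $R_t^2=F/\tilde\gamma_t$. Dividing (10) by $R_t^2\to\infty$ shows that $\gamma(\Theta_t)$ and $\lambda_t\cdot f(\Theta_t/R_t)$ both tend to $\bar\gamma$. This completes (i).

For (iii), take a convergent sequence of points on the curve, at times tending to infinity. Pass to a subsequence along which the moment vectors of $\Theta_t/R_t$ also converge. By Lemma B.1, their limit is the moment vector of a network. The limits just established give all the conditions in (5). ∎

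### C.2 Justification for Assumption 3

*Proof of Proposition 2.* **Case (i).** Rescale $w$ so that $y_i\,w\cdot x_i\ge1$. The network with the two neurons $(1,w)$ and $(-1,-w)$ shows that $\gamma^*>0$.

Suppose that $F(\Theta_t)\le0$ for all $t$. Then $\int_0^\infty\|\dot\Theta_t\|^2dt=\int_0^\infty\dot F\,dt<\infty$, so $\|\Theta_t\|=O(1+\sqrt t)$.

We first show that $\lambda_t$ converges. For every neuron and every $i$,
$$
|w|\,|G|\ge|w\cdot G|=2\sum_j\lambda_j(\Theta\cdot x_j)_+\,y_j\,w\cdot x_j\ge2\lambda_i(\Theta\cdot x_i)_+ .
$$
Thus $\lambda_i|\nabla\phi_i|\le|w||x_i||G|$, and
$$
\lambda_i|\dot f_i|\le|w||x_i|\,\|G\|_{L^2}\|\dot\Theta\|_{L^2}\le C\dot F
$$
for a constant $C$. Since $\dot\lambda_i=\lambda_i(\dot F-\dot f_i)$, the curve $\lambda_t$ has finite length. Call its limit $\bar\lambda$, and put $u=U_{\bar\lambda}$.

By Lemma C.1, $u$ is positive somewhere. By (8), $|\nabla u|^2\ge c_0|u|$, where $c_0>0$ is four times the smallest absolute value of a nonzero eigenvalue of the matrices $M_J$. Put $\epsilon=\alpha/(6\beta)$. Choose $\rho>0$ so small that $2\sqrt{\rho/c_0}\le\epsilon$ and $H=u-\rho|\theta|^2$ is positive somewhere.

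On $\{H>0\}$ we have $|\theta|\le|\nabla u|/\sqrt{c_0\rho}$. Hence, on this set and for all large $t$,
$$
|\nabla H-\nabla u|\le\epsilon|\nabla u|,\qquad|\nabla U_{\lambda_t}-\nabla u|\le\epsilon|\nabla u| .
$$
Along (3), this gives
$$
\dot H=\nabla H^\top Q_t^{-1}\nabla U_{\lambda_t}\ge\Big(\frac1\beta-\frac{2\epsilon+\epsilon^2}{\alpha}\Big)|\nabla u|^2\ge\frac{|\nabla u|^2}{2\beta}\ge\frac{c_0}{2\beta}H .
$$
Lemma C.2 now forces exponential growth of $\|\Theta_t\|$, a contradiction.

**Case (ii).** We use a lazy-training estimate [19] on an initial time interval. For $N\sim\mathcal N(0,I)$ independent of $a$, let
$$
\nu=\min_{\lambda\in\Delta}\|\nabla U_\lambda(a,N)\|_{L^2}.
$$
By Lemma C.1, no $U_\lambda$ vanishes identically, so $\nu>0$. Initially $f=0$ and $F=-\log n$.

As long as the $L^2$ length of the trajectory is at most $\sigma\nu/(2b)$, we have $\|G_t\|_{L^2}\ge\sigma\nu/2$. The speed is at least $\|G_t\|_{L^2}/\beta$, so this length is reached at a finite time. Moreover,
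$$
\dot F=\|G_t\|_*\|\dot\Theta_t\|\ge\sqrt{\alpha/\beta}\,\|G_t\|_{L^2}\|\dot\Theta_t\|_{L^2}.
$$
At that time, $F\ge-\log n+\sqrt{\alpha/\beta}\,\sigma^2\nu^2/(4b)$. We may therefore take
$$
\sigma_0^2=\frac{4b\sqrt{\beta/\alpha}\,\log n}{\nu^2}.
$$

**Positivity of $\gamma^*$.** If the inputs are nonzero and pairwise non-parallel, the Hessians of the functions $(\theta\cdot x_i)_+^2$ jump across distinct hyperplanes. These functions are therefore linearly independent, and the vectors $(\phi_i(a,\theta))_i$ span $\mathbb R^n$. This family of vectors is closed under negation. Some finite network thus has $f=(1,\dots,1)$. ∎

### C.3 Proof of Main Results

*Proof of Theorem 3.* Take $\mathcal E$ from Proposition 5. By Lemma C.3(iii), the bounded continuous curve $(\gamma(\Theta_t),\lambda_t,S_t/R_t^2)$ has finitely many limit points. Its set of limit points is connected, so it converges to a signature $(\bar\gamma,\bar\lambda,\bar S)$. Since $\bar S\ne0$,
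$$
Q_t=Q(S_t/R_t^2)\longrightarrow\bar Q:=Q(\bar S).
$$

Suppose that $\bar\gamma<\gamma^*$. Form the matrices $M_J$ in (8) with $\lambda=\bar\lambda$. Choose $\rho\in(\bar\gamma,\gamma^*)$ such that $aM_J-\rho\bar Q$ is invertible for every $a$ and $J$. This excludes only finitely many values of $\rho$. Let
$$
H(a,\theta)=U_{\bar\lambda}(a,\theta)-\rho\,\theta^\top\bar Q\theta .
$$
By Lemma C.1, $H$ is positive somewhere. By (8) and the choice of $\rho$, there is $c_1>0$ such that $|\nabla H|\ge c_1|\theta|$ everywhere.

Because $\lambda_t$ and $Q_t$ converge, equation (3) can be written as
$$
\dot\theta=\bar Q^{-1}\nabla H+2\rho\,\theta+E_t(a,\theta),\qquad|E_t(a,\theta)|\le\delta_t|\theta|,\qquad\delta_t\to0 .
$$
Using $\theta\cdot\nabla H=2H$, we obtain for all large $t$ and all neurons
$$
\dot H\ge4\rho H+\Big(\frac1\beta-\frac{\delta_t}{c_1}\Big)|\nabla H|^2\ge4\rho H .
$$
Lemma C.2 gives $\liminf_t t^{-1}\log R_t^2\ge4\rho>4\bar\gamma$. This contradicts Lemma C.3(ii), so $\bar\gamma=\gamma^*$. ∎

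*Proof of Theorem 4.* By Proposition 5, KKT pairs have finitely many margins. Let $\gamma^\circ$ be the largest one below $\gamma^*$, or zero if there is none. By Theorem 3 and Lemma C.3, the infinite-width flow has $\tilde\gamma_T>\gamma^\circ$ at some finite time $T$.

Let $\Theta'_t$ be the flow of the other network. Couple the two initializations optimally, conditionally on a common sign $a$, so that $\|\Theta_0-\Theta_0'\|_{L^2}\le\delta$. The velocity of a neuron depends only on its own state and on the law of its network. Transporting each initialization by its own maps from Lemma A.1 therefore gives two solutions of (1) on the coupling space.

By the estimates in Appendix A.1 and Grönwall's inequality, $\|\Theta_T-\Theta'_T\|_{L^2}\le C_T\delta$ for $\delta\le1$. The functions $F$ and $\|\cdot\|$ are Lipschitz on bounded sets, and all these constants are independent of the coupling space. Thus, for small enough $\delta$,
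$$
F(\Theta'_T)/\|\Theta'_T\|^2>\gamma^\circ\ge0 .
$$
By Lemma C.3, $\gamma(\Theta_t')$ converges to the margin of a KKT pair, and this limit lies in $(\gamma^\circ,\gamma^*]$. It must equal $\gamma^*$.

For Gaussian initialization, let $\hat\mu$ be the empirical law of the $m/2$ neurons of one sign. Then $\mathbb EW_2(\hat\mu,\mu_0)\to0$, and $W_2(\hat\mu,\mu_0)$ is a $\sqrt{2/m}$-Lipschitz function of the samples. Once the expectation is at most $\delta/2$, Gaussian concentration gives
$$
\mathbb P\big(W_2(\hat\mu,\mu_0)>\delta\big)\le\exp\big(-m\delta^2/(16\sigma^2)\big).
$$
Take a union bound over the two signs, and enlarge $C$ to cover the remaining widths. ∎

*Proof of Corollary 6.* The squared damped norm lies between the squared spectral norm and $1+\kappa d$ times it. Hence $\gamma_{\rm op}(\Theta)\ge\gamma(\Theta)$ whenever the margin is positive, and $\gamma^*\ge\gamma^*_{\rm op}/(1+\kappa d)$. This proves (i).

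For (ii), discard the union of the exceptional sets for $\kappa=1/j$, $j\ge1$, which is a null set. For all large $j$, the bound on the condition number gives $\min_ks_k\ge\kappa\sum_ks_k$ at all times. By (4), the curve $t\mapsto\Theta_{t/(1+\kappa d)}$ then solves the damped flow. Apply (i) and let $j\to\infty$. ∎

## D Proofs for Section 5

*Proof of Proposition 7.* A neuron that is inactive on all inputs has zero gradient and never moves. Delete $\chi m/2$ such neurons of each sign from $\Theta_k$, and call the resulting network $\Theta'$. Then
$$
f(\Theta')=\frac{f(\Theta_k)}{1-\chi},\qquad\|\Theta'\|_p\le(1-\chi)^{-1/p}\|\Theta_k\|_p .
$$
The claim follows from $\min_if_i(\Theta')\le\gamma_p^*\|\Theta'\|_p^2$. ∎

*Proof of Theorem 8.* **The data.** Index the examples by $0,\dots,d$. Let $y_0=-1$, and let all other labels be $+1$. Put $\delta=d^{-1/2}\le1/10$. In terms of the standard basis, define
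$$
\bar x_j=e_j-2\delta e_d\quad(1\le j<d),\qquad\bar x_d=e_d,\qquad\bar x_0=-\bar x_1 .
$$
For $\epsilon\in(0,\delta)$ to be chosen below, consider all inputs such that $|x_i-\bar x_i|_1<\epsilon$ and the first $d-1$ entries of $y_ix_i$ are positive, for every $i$. This set is open and nonempty. With $w^\pm=(1,\dots,1,\pm1)$, its members have the following properties.

- $|x_i|_1<2$ and $y_i\,w^+\cdot x_i>1/2$ for all $i$.
- The last entry of $y_ix_i$ is less than $-\delta$ for $i\ne d$.
- $w^-\cdot x_d<-1/2$.

In particular, the data are linearly separable, and the network $\Theta=aw^+$ shows that $\gamma_\infty^*\ge1/8$.

**The initialization.** Call a neuron with $a=1$ *typical* if its initial weight satisfies
$$
\sum_{j=1}^{d-1}(\theta\cdot x_j)_+>\frac{\sqrt d}{10},\qquad\theta\cdot x_d<\frac1{50}.\tag{11}
$$
Write $\theta=N/\sqrt d$ with $N$ standard Gaussian, and first take $x_i=\bar x_i$. The second inequality fails with probability at most $e^{-d/5000}$. When it holds, $(N\cdot\bar x_j)_+\ge(N_j)_+-0.04$ for $1\le j<d$.

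The sum $\sum_{j=1}^{d-1}(N_j)_+$ is $\sqrt d$-Lipschitz and has mean at least $0.39d$. By Gaussian concentration, it exceeds $0.19d$ except with probability $e^{-d/50}$. Hence (11) fails with probability at most $2e^{-d/5000}$.

The inequalities in (11) are strict, so their probability is lower semicontinuous in $X$ by Fatou's lemma. Choose $\epsilon$ so that the failure probability is at most $3e^{-d/5000}$ throughout the open set.

By the law of large numbers, the following two events hold with probability tending to one as $m\to\infty$.

- The fraction $\chi$ of atypical neurons among those with $a=1$ is at most $4e^{-d/5000}$.
- The average over neurons satisfies $\mathbb E(\Theta_0\cdot x_i)^2\le1/20$ for all $i$.

We may assume that $4e^{-d/5000}<1$, since the claimed bound is trivial otherwise. A typical neuron then exists.

**The early phase.** Let $\tau_k=\sum_{l<k}\eta_l$. By step $k$, every weight entry has moved by at most $\tau_k$. While $\tau_k\le1/8$, we therefore have
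$$
|f_i(\Theta_k)|\le2\,\mathbb E(\Theta_0\cdot x_i)^2+8\tau_k^2<\tfrac14,
$$
and so $\max_i\lambda_i<2\min_i\lambda_i$.

Suppose that a neuron with $a=1$ satisfies (11) at such a step. Its gradient is $2\sum_i\lambda_i(\theta\cdot x_i)_+\,y_ix_i$. The first $d-1$ entries are positive, and the last entry is at most
$$
2\Big(-\delta\,\frac{\sqrt d}{10}\min_i\lambda_i+\frac2{50}\max_i\lambda_i\Big)<0 .
$$
The neuron thus moves by $\eta_kw^-$. This increases $\theta\cdot x_j$ for $1\le j<d$ and decreases $\theta\cdot x_d$ by at least $\eta_k/2$, so (11) persists. At the first step with $\tau_k>1/8$, every typical neuron has $\theta\cdot x_d<\frac1{50}-\frac1{16}<0$.

**The late phase.** At this point, the gradient of a typical neuron is a nonzero nonnegative combination of the vectors $y_ix_i$ with $i\ne d$. Its sign is therefore $w^-$, whatever the positive weights $\lambda_i$ are. By induction, each typical neuron keeps moving in direction $w^-$ and remains inactive on $x_d$.

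Neurons with $a=-1$ contribute nonpositively to $f_d$. Hence, as $k\to\infty$,
$$
f_d(\Theta_k)\le\frac\chi2\big(2\tau_k+O(1)\big)^2,\qquad\|\Theta_k\|_\infty\ge\tau_k-O(1).
$$
Since $\tau_k\to\infty$ and $\gamma_\infty^*\ge1/8$,
$$
\limsup_{k\to\infty}\gamma_\infty(\Theta_k)\le2\chi\le8e^{-d/5000}\le64\,e^{-d/5000}\,\gamma_\infty^* .\qquad∎
$$

## E Limitations and Future Work

**Model and dynamics.** The positive results concern squared-ReLU networks with fixed outer signs, the exponential loss, and continuous time without momentum. Smoothness enters through Lemma A.1. For the plain ReLU, even very wide networks can converge to spurious stationary points in regression [4]. We prove convergence of the margin, the multipliers and the preconditioner, but not of the neuron distribution.

**Remaining hypotheses.** The theorems exclude a null set of inputs, which may contain highly symmetric datasets. We have not proved Assumption 3 when the initialization is small and the data are not linearly separable. For undamped Muon, Corollary 6(ii) needs a bound on the condition number along the trajectory. Removing it would require an escape argument for a singular limiting preconditioner.

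**Quantitative bounds.** The constants in Theorem 4 are not explicit. They depend on the gap below the optimal KKT value and on the time the infinite-width flow takes to enter that gap. We do not claim polynomial bounds on the width or the training time.
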